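\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax optimality and the optimal temperature of importance-tempered MCMC}
\author{Claude}
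\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectations under a density $\pi$ on $\bbR^d$ can be estimated by running random-walk Metropolis (RWM) on any trial density $q$ and reweighting the output.
We ask which $q$ minimizes the asymptotic variance per iteration, in the worst case over square-integrable functions.
We consider targets $\pi \propto V^{-(d+m)}$ with $V$ convex, under the standard smoothness and step-size condition for RWM.
For every $m>2$, the minimax risk is determined up to a factor that depends only on $m$.
For $m>4$, it is attained up to such a factor by the tempered density $\pi^\beta$ with $\beta = 1-4/(d+m)$.
The number $4$ cannot be changed: for $\beta = 1-k/(d+m)$, the worst ratio of the risk to the minimax risk has exact order $d^{|k-4|}$ if $2\le k<m$, and is infinite if $k<2$.
In particular, the single choice $\beta=(d+1)/(d+5)$ is optimal among all trial densities, up to a universal constant, for every such target with $m\ge5$.
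The proofs rest on a new dimension-free weighted isoperimetric inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Choosing the trial density for random-walk Metropolis}

Let $\Pi$ be a distribution on $\bbR^d$, $d\ge2$, with an everywhere positive density $\pi$.
By a \emph{trial density} we mean any everywhere positive probability density $q$.
Let $(X_i)_{i\ge1}$ be the random-walk Metropolis (RWM) chain with stationary density $q$ and proposals $x+\sigma Z$, $Z\sim N(0,I_d)$.
The expectation $\Pi(f)=\int f\,\dd\Pi$ is estimated by
\begin{equation}\label{eq:snis}
\widetilde\Pi_{q,n}(f)=\frac{\sum_{i=1}^n f(X_i)w(X_i)}{\sum_{i=1}^n w(X_i)},\qquad w=\pi/q .
\end{equation}
Importance-tempered RWM \cite{gramacy,zhou} is the case $q=\pi_\beta\propto\pi^\beta$.
An iteration then costs no more than an iteration of ordinary RWM.

Zhou \cite{zhou} studied this sampler through the jump process that follows $(X_i)$ and stays at $X_i$ for a mean time $w(X_i)$.
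For radial targets with tails $\|x\|^{-\gamma}$, he proved that the process is uniformly ergodic exactly when $d/\gamma<\beta<(\gamma-2)/\gamma$, although RWM itself is not even geometrically ergodic.
This raises three questions.
Which $\beta$ in the window should be used?
What accuracy does it give per iteration, in high dimension and without symmetry?
And how much is lost by using a power of $\pi$, when any other trial density is allowed?

\subsection{Main results}

We answer these questions for targets $\pi\propto V^{-\gamma}$, where $V$ is convex and $\gamma=d+m$.
These are convex measures in the sense of Borell \cite{borell75}.
They include the $t$-distribution with $m$ degrees of freedom, all log-concave densities, and non-elliptical posteriors from regression models with unknown scale \cite[Sec.~4.2]{milinanni}.
The step size is assumed to satisfy $\sigma^2\le 1/(Ld)$, where $L$ bounds the Hessian of $-\log\pi$ from above.

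Let $\cR(q)$ be the largest asymptotic variance of \eqref{eq:snis} over all $f$ with $\Var_\Pi(f)=1$, and let $\cR^*=\inf_q\cR(q)$ be the minimax risk.
The infimum includes trial densities that are tailored to $\pi$ in any way, computable or not.
Our first result is that, for $m>4$,
\begin{equation}\label{eq:headline}
\cR(\pi_{\beta})\le C_m\,\cR^*\qquad\text{when}\qquad \beta=1-\frac{4}{d+m}.
\end{equation}
The constant does not depend on the dimension, the target or the step size, and it is universal for $m\ge5$; see Theorem~\ref{th:temper}.
Our second result determines the minimax risk in the whole range $m>2$:
\[
\cR^*\asymp_m \cS/\sigma^2,
\]
where $\cS$ is the largest variance of a $1$-Lipschitz function under $\Pi$; see Theorem~\ref{th:minimax}.
Our third result gives the price of every other temperature.
For $\beta=1-k/(d+m)$, the supremum of $\cR(\pi_\beta)/\cR^*$ over the class has exact order
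\[
d^{\,|k-4|}\qquad (2\le k<m),
\]
and it is infinite for $k<2$; see Theorem~\ref{th:ratio}.
Zhou's window is $2<k<m$.
Thus, when $m>4$, exactly one value of $k$ in the window is efficient in all dimensions, and it is not near the ergodicity threshold $k=2$.
When $2<m\le4$ there is no such value, and the minimax risk is attained by a mixture instead.

\subsection{Related works}

For independent sampling, the minimax choice of trial distribution was considered in the first arXiv version of \cite{zhou}.
For a continuous target the answer there is $q=\pi$, so all gains in the present setting come from the dynamics.
Zanella and Roberts \cite{zanella} bounded the asymptotic variance of importance-weighted chains by a spectral gap, and Franks and Vihola \cite{franks} compared weighted and unweighted estimators when the weights are bounded.
For Langevin dynamics, Chak et al.\ \cite{chak} optimized the trial density for one observable or an average of observables, explicitly in one dimension and numerically in general.
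Leli\`evre et al.\ \cite{lelievre} studied the maximization of the spectral gap over diffusion coefficients.
We are not aware of an earlier result that compares an explicit trial density with the best one, uniformly in the dimension, for heavy-tailed targets.

The ergodicity of tempered diffusions and other time changes is studied in \cite{roberts,bertazzi,mijxie}.
Convex measures satisfy weighted Cheeger and Poincar\'e inequalities whose weights are functions of $\|x\|$ \cite{bobkovledoux,cattiaux}.
These have recently given polynomial mixing bounds for stereographic samplers \cite{milinanni} and for a tempered bouncy particle sampler \cite{mijniraj}.
Qin \cite{qin} obtained subgeometric bounds for RWM on scale mixtures.
These works bound the cost of a given sampler from above.
To prove optimality we need an inequality whose weight is a power of $\pi$ and whose constant has the best possible order for each target.

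The closest result of that kind is E.~Milman's theorem \cite{milman09}, by which the Poincar\'e constant of a log-concave measure has order $\cS$.
For heavy-tailed convex measures he showed that concentration implies an unweighted isoperimetric inequality \cite{milman17}.
That inequality necessarily degenerates on small sets and gives no spectral gap.
Theorem~\ref{th:iso} finds a weight that restores the linear inequality.
Its proof follows Klartag's needle proof of Milman's theorem \cite[Sec.~5]{klartag}, with a new one-dimensional estimate.
The passage from isoperimetry to RWM adapts the close-coupling argument of Andrieu et al.\ \cite{andrieu} and the Cheeger inequality for unbounded jump rates of Chen and Wang \cite{chenwang}.

\section{Minimax analysis of importance-tempered RWM}\label{sec:main}

\subsection{Theoretical set-up}

Throughout, $c,C$ denote positive universal constants, and $c_m,C_m$ denote positive constants that depend only on $m$.
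Their values may change from line to line.

\begin{definition}
For a trial density $q$, a stationary chain $(X_i)$ and $f\in L^2(\Pi)$, let
\[
\AV_q(f)=\lim_{n\to\infty}\frac1n\Var\Big\{\sum_{i=1}^n w(X_i)[f(X_i)-\Pi(f)]\Big\}\in[0,\infty],
\]
with $\AV_q(f)=\infty$ if the summands are not square integrable.
For a fixed $\sigma$, the \emph{risk} of $q$ and the \emph{minimax risk} are
\[
\cR(q)=\sup\{\AV_q(f)\colon \Var_\Pi(f)=1\},\qquad \cR^*=\inf_q\cR(q).
\]
\end{definition}

If $\AV_q(f)<\infty$, then $\sqrt n\,[\widetilde\Pi_{q,n}(f)-\Pi(f)]$ converges in law to $N(0,\AV_q(f))$, by the Kipnis--Varadhan theorem \cite{kipnis} and Slutsky's lemma.
So $\cR(q)$ is the number of iterations per effective sample for the hardest function.

Let $\cT_q$ be the RWM kernel and let $\kappa_\sigma$ be the $N(0,\sigma^2I_d)$ density.
The jump process of \cite{zhou} has rate kernel $w(x)^{-1}\cT_q(x,\cdot)$.
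Its Dirichlet form and spectral gap are
\begin{equation}\label{eq:dirichlet}
\cE_q(f)=\frac12\iint[f(x)-f(y)]^2\min\{q(x),q(y)\}\,\kappa_\sigma(x-y)\,\dd x\,\dd y,
\qquad
\lambda(q)=\inf_f\frac{\cE_q(f)}{\Var_\Pi(f)},
\end{equation}
where the infimum is over bounded $f$ with $\Var_\Pi(f)>0$.
The \emph{spread constant} \cite{alon} of $\Pi$ is
\[
\cS=\sup\{\Var_\Pi(u)\colon u \text{ is $1$-Lipschitz}\}.
\]
It lies between the largest eigenvalue and the trace of the covariance matrix of $\Pi$.

\begin{assumption}\label{ass:convex}
$\pi\propto V^{-\gamma}$, where $V\colon\bbR^d\to(0,\infty)$ is convex, $\gamma=d+m$ and $m>2$.
\end{assumption}

\begin{assumption}\label{ass:step}
$U=-\log\pi$ is twice continuously differentiable, $\nabla^2U\preceq LI_d$ for some $L>0$, and $\sigma^2\le1/(Ld)$.
\end{assumption}

Under Assumption~\ref{ass:convex}, the sublevel sets of $V$ are convex and have finite volume, so they are bounded.
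Hence $V$ attains a minimum $V_{\min}>0$ and grows at least linearly.
It follows that $\int V^{-a}\,\dd x<\infty$ for every $a>d$, and that $\cS<\infty$.
Assumption~\ref{ass:step} is the usual scaling that keeps acceptance probabilities away from zero \cite{andrieu}.

\begin{proposition}\label{prop:lower}
For every trial density $q$, we have $1/\lambda(q)\le\cR(q)\le2/\lambda(q)$.
If Assumption~\ref{ass:step} holds, then $\cS\ge\sigma^2d$ and
\[
\cR^*\ge\frac{\cS}{2\sigma^2}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-lower} in the supplement.
\end{proof}

\subsection{Minimax optimality}

We parametrize the inverse temperature by $k=\gamma(1-\beta)$, so that $\pi_\beta=\pi V^k/\Pi(V^k)$.
This is a probability density whenever $k<m$. For the $t$-distribution it is not defined when $k\ge m$.
Put
\[
B_{m,k}=\frac{\Gamma(m-k)\,\Gamma(m+k)}{\Gamma(m)^2}.
\]
Note that $B_{m,4}=\prod_{i=0}^3(m+i)/(m+i-4)\le70$ for $m\ge5$.

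\begin{theorem}\label{th:temper}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:step} hold, and let $\beta=1-k/\gamma$ with $2\le k<m$. Then
\[
\cR(\pi_\beta)\le C\,B_{m,k}\,(2\gamma)^{|k-4|}\,\frac{\cS}{\sigma^2}.
\]
In particular, if $m>4$ and $\beta=1-4/\gamma$, then $\cR(\pi_\beta)\le C\,B_{m,4}\,\cR^*$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-temper} in the supplement.
\end{proof}

The tail index need not be known in order to use this result.

\begin{corollary}\label{coro:universal}
Suppose Assumption~\ref{ass:step} holds, and either $\pi$ is log-concave or Assumption~\ref{ass:convex} holds with some $m\ge5$. Then
\[
\cR(\pi_\beta)\le C\,\cR^*\qquad\text{for}\qquad\beta=\frac{d+1}{d+5}.
\]
\end{corollary}
\begin{proof}
In both cases $\pi^{-1/(d+5)}$ is an increasing convex function of a convex function.
So Theorem~\ref{th:temper} applies with $m=5$ and $k=4$.
\end{proof}

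When $m\le4$, the value $k=4$ is not available.
The lower bound of Proposition~\ref{prop:lower} can still be attained.
For $s>0$, let $q_s$ be the probability density proportional to $(V+s)^{1-\gamma}$, and define
\begin{equation}\label{eq:qbar}
\bar q=\frac{m-2}{2m}\int_0^\infty \min\Big\{\frac{s}{s_0},\frac{s_0}{s}\Big\}^{1-2/m}q_s\,\frac{\dd s}{s},
\qquad s_0=\frac1{\gamma\,\Pi(1/V)}.
\end{equation}

\begin{theorem}\label{th:minimax}
Under Assumptions~\ref{ass:convex} and~\ref{ass:step},
\[
\frac{\cS}{2\sigma^2}\le\cR^*\le\cR(\bar q)\le C_m\frac{\cS}{\sigma^2}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-minimax} in the supplement.
\end{proof}

The condition $m>2$ cannot be relaxed, because $\cR^*=\infty$ for a $t$-distribution with infinite variance, by Proposition~\ref{prop:lower}.

\begin{remark}
For the $t$-distribution with $m>2$ degrees of freedom, $L=\gamma/m$ and $c_md\le\Var_\Pi(\|x\|)\le\cS\le dm/(m-2)$.
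The minimax risk therefore has order $d/\sigma^2$.
Theorem~3 of \cite{zhou} treats $k=2+\epsilon$ and reduces the global spectral gap to a local one, which is left unestimated.
For this $k$, Theorem~\ref{th:temper} gives the explicit bound $\lambda(\pi_\beta)\ge c_{m}\sigma^2d^{\epsilon-3}/B_{m,k}$.
We do not claim that this is sharp for the $t$-distribution.
\end{remark}

\subsection{The cost of other temperatures}

For $0\le k<m$, define the competitive ratio
\[
\cC_{d,m}(k)=\sup\frac{\cR(\pi_\beta)}{\cR^*},\qquad \beta=1-\frac{k}{d+m},
\]
where the supremum is over all pairs $(\pi,\sigma)$ that satisfy Assumptions~\ref{ass:convex} and~\ref{ass:step} with the given $d$ and $m$.

\begin{theorem}\label{th:ratio}
Let $d\ge2$ and $m>2$. If $0\le k<2$, then $\cC_{d,m}(k)=\infty$. If $2\le k<m$, then
\[
c_m\,d^{\,|k-4|}\le\cC_{d,m}(k)\le\frac{C_m}{m-k}\,d^{\,|k-4|}.
\]
\end{theorem}
\begin{proof}
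See Section~\ref{sec:pf-ratio} in the supplement.
\end{proof}

The two sides of $k=4$ fail for different reasons.
For $k<4$, the extremal target has a very narrow bulk and a long tail, and the sampler visits the tail too rarely.
For $k>4$, the extremal target has a sharp peak, and the sampler visits the peak too rarely.

\subsection{A weighted isoperimetric inequality}

\begin{definition}
A distribution on $\bbR^d$ is \emph{concentrated at scale $r$} if every $1$-Lipschitz function lies in some interval of length $r$ with probability at least $3/4$.
\end{definition}

By Chebyshev's inequality, $\Pi$ is concentrated at scale $4\sqrt{\cS}$.
All our upper bounds come from the next result, which requires no smoothness.

\begin{theorem}\label{th:iso}
Suppose Assumption~\ref{ass:convex} holds and $\Pi$ is concentrated at scale $r$.
Let $v$ be a median of $V$ under $\Pi$, and let $1\le j<m$.
For every Borel partition $A_1,A_2,A_3$ of $\bbR^d$ with $\dist(A_1,A_2)\ge\delta$,
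\[
\int_{A_3}\Big(\frac Vv\Big)^{j}\dd\Pi\ \ge\ \frac{\delta}{4r\,(2\gamma)^{|j-2|}}\,\Pi(A_1)\,\Pi(A_2).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-iso} in the supplement.
\end{proof}

For $j=2$ the constant involves neither $d$ nor $m$.
To see why, note that localization produces one-dimensional densities $V^{-\gamma}\ell^{d-1}$ with $\ell$ concave.
These are not log-concave in the arclength $t$.
They all become log-concave in the variable $z=\int V^{-2}\dd t$, which is the classical Liouville substitution for second-order differential equations.
Cheeger's inequality then squares the weight $V^2$, and this gives $k=4$.

\begin{remark}
The same temperature is optimal for the tempered Langevin diffusion of \cite{roberts}.
Under the assumptions of Theorem~\ref{th:temper} with $k=4$, that theorem and inequality \eqref{eq:gradient} in the supplement give
\[
\Var_\Pi(f)\le C\,B_{m,4}\,\cS\int\|\nabla f\|^2\pi_\beta\,\dd x
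\]
for all bounded Lipschitz $f$.
Taking $f$ to be $1$-Lipschitz shows that no probability density in place of $\pi_\beta$ allows a constant smaller than $\cS$.
\end{remark}

\section{Concluding remarks}

Tempering is usually chosen because it is convenient.
On convex measures with $m>4$, no other trial density improves its worst-case asymptotic variance by more than a constant factor, provided that $1-\beta=4/(d+m)$.
The simulations in \cite{zhou} favor $k$ slightly above $2$.
They concern particular functions of $t$-distributions with $d\le10$ and finite runs, so they do not conflict with Theorem~\ref{th:ratio}, which takes the worst case over functions and targets.

The scope of the results should be kept in mind.
All trial densities are compared at a common step size that satisfies Assumption~\ref{ass:step}.
The criterion is asymptotic and does not include burn-in, and we have not optimized the constants.
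Finally, the mixture \eqref{eq:qbar} involves normalizing constants.
It would be useful to find an optimal trial density for $2<m\le4$ that is as easy to evaluate as $\pi^\beta$.

\clearpage
\appendix
\begin{center}
{\Large Supplement}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:pf-lower}

\noindent\textit{Step 1: Risk and spectral gap.}
The operator $\cT_q$ is self-adjoint on $L^2(q)$, and $\cE_q(h)=\langle h,(I-\cT_q)h\rangle_q$.
Its spectrum lies in $[0,1]$ because the proposal is Gaussian \cite[Lemma 3.1]{baxendale}.
Let $g=w[f-\Pi(f)]$ and define
\[
D(f)=\sup_{h\text{ bounded}}\{2\Cov_\Pi(f,h)-\cE_q(h)\}
=\sup_{h\text{ bounded}}\Big\{2\int ghq\,\dd x-\cE_q(h)\Big\}.
\]
If $g\in L^2(q)$ has spectral measure $e_g$, the spectral theorem gives
\[
\AV_q(f)=\int_{[0,1]}\frac{1+t}{1-t}\,e_g(\dd t),\qquad D(f)=\int_{[0,1]}\frac{1}{1-t}\,e_g(\dd t).
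\]
If $g\notin L^2(q)$, then $D(f)=\infty$, since $\cE_q(h)\le\|h\|_q^2$.
In both cases $D(f)\le\AV_q(f)\le2D(f)$.
Exchanging the two suprema and optimizing the scale of $h$, we obtain
\[
\sup_{\Var_\Pi(f)=1}D(f)=\sup_h\big\{2\Var_\Pi(h)^{1/2}-\cE_q(h)\big\}=1/\lambda(q).
\]
This proves the first claim. Its upper bound is the one in \cite[Lemma 2]{zanella}.

\medskip\noindent\textit{Step 2: The step is small compared with the spread.}
Assumption~\ref{ass:step} gives $\pi(x+te_1)\ge\pi(x)\exp\{-t\,\partial_1U(x)-Lt^2/2\}$.
Integrating in $x$ and averaging over $\pm t$ yields $\Pi[\cosh(t\,\partial_1U)]\le e^{Lt^2/2}$.
Letting $t\to0$, we get $\Pi[(\partial_1U)^2]\le L$.
By the Cram\'er--Rao inequality, $\cS\ge\Var_\Pi(x_1)\ge1/L\ge\sigma^2d$.

\medskip\noindent\textit{Step 3: A test function that works for every $q$.}
Let $u$ be bounded and $1$-Lipschitz. Set $\bar u(x)=\E[u(x+\sigma Z)]$ and $f=(u+\bar u)/2$. Then
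\[
f(y)-f(x)=\tfrac12[u(y)-\bar u(x)]-\tfrac12[u(x)-\bar u(y)].
\]
By symmetry in $(x,y)$ and the Gaussian Poincar\'e inequality,
\[
\cE_q(f)\le\frac12\iint[u(y)-\bar u(x)]^2q(x)\kappa_\sigma(x-y)\,\dd x\,\dd y
=\frac12\int\Var[u(x+\sigma Z)]\,q(x)\,\dd x\le\frac{\sigma^2}2 .
\]
Since $|f-u|\le\sigma\sqrt d/2$, we have $\Var_\Pi(f)^{1/2}\ge\Var_\Pi(u)^{1/2}-\sigma\sqrt d/2$.
By truncation, $\Var_\Pi(u)$ can be made to approach $\cS\in(0,\infty]$.
Step 2 then gives $1/\lambda(q)\ge(\cS/4)/(\sigma^2/2)$, and Step 1 completes the proof. \qed

\subsection{Auxiliary results for convex measures}

Assumption~\ref{ass:convex} is in force in this subsection.
Moment estimates like those of the first lemma are known; see, e.g., \cite{fradelizi}.
We derive the forms that we need.

\begin{lemma}\label{lm:moments}
Let $v$ be a median of $V$ under $\Pi$.
Let $X\sim\Pi$ and $G\sim\mathrm{Gamma}(\gamma,1)$ be independent, and put $\tau=G/V(X)$.
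\begin{enumerate}
\item[(i)] For $a<m$, we have $\Pi(V^a)\le\frac{\gamma-a}{m-a}V_{\min}\Pi(V^{a-1})$. In particular, $v\le2\gamma V_{\min}$.
\item[(ii)] $\tau$ has density $t^{m-1}h(t)$ on $(0,\infty)$, where $h$ is smooth and log-concave.
\item[(iii)] For $0<k<m$, we have $\E[\tau^k]\,\E[\tau^{-k}]\le B_{m,k}$ and $\Pi[(V/v)^k]\le2B_{m,k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Place a minimizer of $V$ at the origin, and let $b=\gamma-a>d$.
For $\theta\in(0,1)$, convexity gives $V(\theta x)\le V(x)-(1-\theta)[V(x)-V_{\min}]$. Hence
\[
\theta^{-d}\int V^{-b}\,\dd x=\int V(\theta x)^{-b}\,\dd x\ge\int V^{-b}\,\dd x+b(1-\theta)\int V^{-b-1}(V-V_{\min})\,\dd x .
\]
Comparing first-order terms as $\theta\uparrow1$ gives $(b-d)\int V^{-b}\,\dd x\le bV_{\min}\int V^{-b-1}\,\dd x$, which is the first claim.
The second follows from the case $a=1$ and $v\le2\Pi(V)$.

(ii) The density of $(X,\tau)$ is proportional to $t^{\gamma-1}e^{-tV(x)}$.
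The substitution $y=tx$ gives $h(t)\propto\int e^{-tV(y/t)}\,\dd y$.
The function $(y,t)\mapsto tV(y/t)$ is convex, so $h$ is log-concave by Pr\'ekopa's theorem.
It is smooth because $t^{-d}h(t)$ is a Laplace transform.

(iii) The function $h$ is integrable, since $\int V^{-d-1}\,\dd x<\infty$.
For any integrable log-concave $h$ on $(0,\infty)$, the map $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}h(t)\,\dd t$ is log-concave on $(0,\infty)$ \cite{borell73,fradelizi}.
Comparing $p=m-k$, $m$ and $m+k$ gives the first bound.
The second follows from
\[
\E[\tau^k]\,\E[\tau^{-k}]=\E[G^k]\,\E[G^{-k}]\,\Pi(V^{-k})\,\Pi(V^k)\ge\Pi(V^{-k})\,\Pi(V^k)\ge\tfrac12v^{-k}\,\Pi(V^k).\qedhere
\]
\end{proof}

\begin{lemma}[Needle decomposition]\label{lm:needle}
Let $A$ be a Borel set with $0<\Pi(A)<1$.
There exist a $1$-Lipschitz function $u_A$ and a decomposition $\Pi=\int\Pi_I\,\eta(\dd I)$, where $\eta$ is a probability measure on a family of open, possibly unbounded, line segments $I$, such that the following hold for $\eta$-almost every $I$.
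\begin{enumerate}
\item[(a)] $\Pi_I$ is a probability measure on $I$, and $\Pi_I(A)=\Pi(A)$.
\item[(b)] The restriction of $u_A$ to $I$ is an arclength coordinate.
\item[(c)] In this coordinate, $\Pi_I$ has density $V^{-\gamma}\ell^{d-1}$ for some positive concave function $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Klartag's localization theorem with a guiding function \cite[Thms.~1.2 and 1.5]{klartag} to Lebesgue measure, which is of class $CD(0,d)$, and to $f=[\ind_A-\Pi(A)]\pi$.
Its hypotheses, $\int f\,\dd x=0$ and $\int(1+\|x\|)|f|\,\dd x<\infty$, are satisfied.
The theorem disintegrates Lebesgue measure into measures $\mu_I$ with $\int f\,\dd\mu_I=0$.
Each $I$ is either a point, or a segment on which a fixed $1$-Lipschitz function is an arclength coordinate and $\mu_I$ has density $\ell^{d-1}$ with $\ell$ positive and concave.
The points carry no mass, because $f$ never vanishes.
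Multiply each $\mu_I$ by $\pi$ and normalize.
\end{proof}

The next lemma is the source of the exponent $4$.

\begin{lemma}\label{lm:1d}
Let $\rho=V^{-\gamma}\ell^{d-1}$ be a probability density on an open interval $I\subset\bbR$, where $V>0$ is convex and $\ell>0$ is concave.
Let $F$ be its distribution function.
For all $t,t_0\in I$ and $1\le j\le2$,
\[
V(t)^j\rho(t)\ \ge\ \gamma^{\,j-2}\,F(t)[1-F(t)]\;V(t_0)^j\rho(t_0).
\]
\end{lemma}

\begin{proof}
Introduce the coordinate $z(t)=\int_{t_0}^tV^{-2}$, which maps $I$ onto an interval $(z_-,z_+)$ and $t_0$ to $0$.
We have
\[
\frac{\dd}{\dd z}\,\frac{\ell}{V}=\ell'V-\ell V',\qquad(\ell'V-\ell V')'=\ell''V-\ell V''\le0,
\]
where primes are derivatives in $t$, in the sense of distributions.
So $\ell/V$ is concave in $z$. The same calculation with $1$ in place of $\ell$ shows that $1/V$ is concave in $z$.
The density in the new coordinate is
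\[
g=V^2\rho=(\ell/V)^{d-1}(1/V)^{m-1}.
\]
Thus $g^{1/(\gamma-2)}$ is a weighted geometric mean of positive concave functions of $z$, and is therefore concave.
In particular, $g$ is log-concave.

Following \cite{bobkov96}, write $g=H(F)$ with $H\colon(0,1)\to(0,\infty)$.
Then $H'(F)=\dd(\log g)/\dd z$ is non-increasing, so $H$ is concave.
Let $z=z(t)$ and $p=F(t)$. Since $H$ is positive and concave,
\begin{equation}\label{eq:H}
H(p)\ge p\,H(p')\ \text{ for } p'\ge p,\qquad H(p)\ge(1-p)\,H(p')\ \text{ for } p'\le p.
\end{equation}
Hence $g(z)\ge p(1-p)g(0)$, which is the case $j=2$.

Now let $j=1$, and put $\Delta=z_+-z_-$.
The concave function $g^{1/(\gamma-2)}$ dominates every tent function that agrees with it at $0$ and is supported in $(z_-,z_+)$.
Integrating gives $1\ge g(0)\Delta/(\gamma-1)$; in particular, $\Delta<\infty$.
By \eqref{eq:H}, both
\[
z_+-z=\int_p^1\frac{\dd p'}{H(p')}\qquad\text{and}\qquad z-z_-=\int_0^p\frac{\dd p'}{H(p')}
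\]
are at least $p(1-p)/g(z)$.
Since $1/V$ is positive and concave in $z$,
\[
\frac1{V(t)}\ge\frac{\min\{z_+-z,\ z-z_-\}}{\Delta}\,\frac1{V(t_0)}\ge\frac{p(1-p)}{g(z)}\,\frac{g(0)}{\gamma\,V(t_0)}.
\]
As $V\rho=g/V$, this is the case $j=1$.
The remaining cases are geometric means of these two.
\end{proof}

We also need polynomial concentration of Lipschitz functions.
Bounds of this type are due to Milman \cite{milman17}; we include a short proof.

\begin{lemma}\label{lm:tail}
For every $1$-Lipschitz $u$ and $R>0$, we have $\Pi\big(|u-\Pi(u)|\ge R\sqrt{\cS}\big)\le C_mR^{-m}$.
\end{lemma}

\begin{proof}
Rescale space so that $\cS=1$.
It suffices to bound the probability of $A=\{u\ge\Pi(u)+R\}$ when $R\ge18$ and $\Pi(A)>0$.
Apply Lemma~\ref{lm:needle} to $A$.
By Chebyshev's inequality, the set
\[
E=\{|u_A-\Pi(u_A)|\le2,\ u\le\Pi(u)+2\}
\]
has probability at least $1/2$. So some needle satisfying (a)--(c) has $\Pi_I(E)\ge1/2$.
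By (b), $E\cap I$ has length at most $4$. Hence the density $\rho$ of $\Pi_I$ satisfies $\rho(t_0)\ge1/8$ at some point $t_0$ of $E$.

With $\theta=(d-1)/(m+1)$, we have $\rho^{-1/(m+1)}=V^{1+\theta}\ell^{-\theta}$.
This function is convex, because $(a,b)\mapsto a^{1+\theta}b^{-\theta}$ is convex, increasing in $a$ and decreasing in $b$.
In particular $\rho$ is unimodal. Since it has total mass one, $\rho(t_0\pm16)\le1/16$ whenever these points lie in $I$.
Convexity now gives
\[
\rho(t)^{-1/(m+1)}\ge\frac{|t-t_0|}{16}\big(16^{1/(m+1)}-8^{1/(m+1)}\big)\qquad\text{for }|t-t_0|\ge16 .
\]
All points of $A$ are at distance at least $R-2\ge16$ from $E$.
Therefore $\Pi(A)=\Pi_I(A)\le C_m\int_{R-2}^\infty t^{-m-1}\,\dd t\le C_mR^{-m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iso}}\label{sec:pf-iso}

Multiply $V$ by a constant so that $v=1$.
By Lemma~\ref{lm:moments}(i), $V\ge1/(2\gamma)$. The case $j>2$ thus follows from the case $j=2$, and we may assume $1\le j\le2$.
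For a set $A$, write $A^\epsilon=\{x\colon\dist(x,A)\le\epsilon\}$.

Let $A$ be closed with $p=\Pi(A)\in(0,1)$, and apply Lemma~\ref{lm:needle}.
Choose an interval $J$ of length $r$ with $\Pi(u_A\in J)\ge3/4$, and set $E=\{u_A\in J,\ V\ge1\}$. Then $\Pi(E)\ge1/4$.
Consider a needle $I$ with density $\rho$ and distribution function $F$.
The set $E\cap I$ has length at most $r$.
So, if $\Pi_I(E)>0$, there is a point $t_0$ with $V(t_0)\ge1$ and $\rho(t_0)\ge\Pi_I(E)/r$.
Lemma~\ref{lm:1d} gives
\[
V^j\rho\ge a_I\,F(1-F)\ \text{ on }I,\qquad\text{where } a_I=\gamma^{j-2}\,\Pi_I(E)/r .
\]
This also holds trivially when $\Pi_I(E)=0$.

Let $f_\epsilon=\max\{0,\,1-\dist(\cdot,A)/\epsilon\}$.
Along $I$, its derivative is bounded by $1/\epsilon$ and vanishes almost everywhere outside $A^\epsilon\setminus A$. Hence
\[
\frac1\epsilon\int_{A^\epsilon\setminus A}V^j\,\dd\Pi_I
\ge a_I\int_I|f_\epsilon'|\,F(1-F)\,\dd t
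\ge\frac{a_I}2\iint|f_\epsilon(x)-f_\epsilon(y)|\,\Pi_I(\dd x)\Pi_I(\dd y).
\]
Since $A$ is closed, $f_\epsilon\to\ind_A$ as $\epsilon\downarrow0$, and the right-hand side tends to $a_Ip(1-p)$.
We have $\int a_I\,\eta(\dd I)=\gamma^{j-2}\Pi(E)/r$, so Fatou's lemma yields
\begin{equation}\label{eq:minkowski}
\liminf_{\epsilon\downarrow0}\frac1\epsilon\int_{A^\epsilon\setminus A}V^j\,\dd\Pi\ \ge\ \frac{\gamma^{j-2}}{4r}\,\Pi(A)[1-\Pi(A)].
\end{equation}

Now take a partition as in the theorem, with $\Pi(A_1)\Pi(A_2)>0$.
The function $\phi(t)=\int_{A_1^t}V^j\,\dd\Pi$ is finite and non-decreasing.
For $0<t<\delta$, the closed set $A_1^t$ contains $A_1$ and is disjoint from $A_2$.
By \eqref{eq:minkowski}, $\phi'(t)\ge\gamma^{j-2}\Pi(A_1)\Pi(A_2)/(4r)$ for almost every such $t$.
Since $A_1^t\setminus A_1\subset A_3$, we have $\int_{A_3}V^j\,\dd\Pi\ge\int_0^\delta\phi'(t)\,\dd t$, and the theorem follows. \qed

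\subsection{Proof of Theorem~\ref{th:temper}}\label{sec:pf-temper}

We prove a slightly more general statement, which is also used for Theorem~\ref{th:minimax}.
We write $\nu$ both for a distribution and for its density.

\begin{proposition}\label{prop:gap}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:step} hold.
Let $s\ge0$, $m'\in\{m,m+3\}$, $\gamma'=d+m'$ and $2\le k<m'$.
Define probability densities $\nu\propto(V+s)^{-\gamma'}$ and $q\propto(V+s)^{k-\gamma'}$.
If $\nu$ is concentrated at some scale $r\ge\sigma$, then for every bounded $f$,
\[
\Var_\nu(f)\le C\,B_{m',k}\,(2\gamma')^{|k-4|}\,\frac{r^2}{\sigma^2}\,\cE_q(f).
\]
\end{proposition}

To deduce Theorem~\ref{th:temper}, take $s=0$, $m'=m$ and $r=4\sqrt{\cS}\ge\sigma$, and apply Proposition~\ref{prop:lower}.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $W$ be a constant multiple of $V+s$ that has median $1$ under $\nu$.
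Lemma~\ref{lm:moments} and Theorem~\ref{th:iso} apply to $(\nu,W,m')$. In particular,
\begin{equation}\label{eq:Wfacts}
1/(2\gamma')\le W_{\min}\le1,\qquad\nu(W^k)\le2B_{m',k}.
\end{equation}
Put $j=k/2$ and $\Lambda=(2\gamma')^{|j-2|}$.

\medskip\noindent\textit{Step 1: The weight at the mode.}
A jump process can be slow on small sets where its holding times are long.
To rule this out, we show that
\begin{equation}\label{eq:mode}
W_{\min}^{\,j}\ge\frac{c\,\sigma}{\Lambda r}.
\end{equation}
Place a minimizer of $V$ at the origin, and consider the convex sets
\[
K_t=\{U\le U(0)+t\}=\{V\le e^{t/\gamma}V_{\min}\}.
\]
Assumption~\ref{ass:step} gives $U(0)\le U(x-\nabla U(x)/L)\le U(x)-\|\nabla U(x)\|^2/(2L)$.
Thus $\|\nabla U\|\le\sqrt{2L(d+1)}\le2/\sigma$ on $K_{d+1}$, and so $\dist(K_d,K_{d+1}^c)\ge\sigma/2$.
By convexity of $V$, we have $\theta K_{d+1}\subset K_d$ for
\[
\theta=\frac{e^{d/\gamma}-1}{e^{(d+1)/\gamma}-1}\ge e^{-1/\gamma}\frac d{d+1}.
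\]
The ratio of the volumes of $K_{d+1}$ and $K_d$ is therefore at most $\theta^{-d}\le e^2$.
Since the density $\nu$ is a decreasing function of $V$, it follows that $\nu(K_{d+1}\setminus K_d)\le e^2\nu(K_d)$.
Also, $W\le eW_{\min}$ on $K_{d+1}$.

If $\nu(K_{d+1})>1/2$, then $K_{d+1}$ meets $\{W\ge1\}$, so $W_{\min}\ge1/e$.
Otherwise, apply Theorem~\ref{th:iso} with exponent $2$ to $A_1=K_d$ and $A_2=K_{d+1}^c$. This gives
\[
e^4W_{\min}^2\,\nu(K_d)\ge\int_{K_{d+1}\setminus K_d}W^2\,\dd\nu\ge\frac{\sigma}{16r}\,\nu(K_d).
\]
As $r\ge\sigma$, we have $W_{\min}^2\ge c\sigma/r$ in both cases.
By \eqref{eq:Wfacts}, $W_{\min}^{j-2}\ge1/\Lambda$, and \eqref{eq:mode} follows.

\medskip\noindent\textit{Step 2: Close coupling.}
Let $P$ be the RWM kernel with step size $\sigma$ and stationary density proportional to $W^j\nu\propto W^{j-\gamma'}$.
Denote its acceptance function by $\alpha(x,y)$.
If $V(y)>V(x)$, then $W(x)/W(y)\ge V(x)/V(y)$.
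Since $0<\gamma'-j\le2\gamma$, we get $\alpha(x,y)\ge\min\{1,e^{-2[U(y)-U(x)]}\}$ for all $x,y$.
By Assumption~\ref{ass:step}, the symmetry of $Z$ and Jensen's inequality,
\[
\E[\alpha(x,x+\sigma Z)]\ge\E\big[\ind\{\nabla U(x)^\top Z\le0\}\,e^{-L\sigma^2\|Z\|^2}\big]\ge\frac1{2e}>\frac16 .
\]
Suppose $\|x-y\|\le\sigma/6$, and label the points so that $W(x)\le W(y)$.
Then $\alpha(y,\cdot)\ge\alpha(x,\cdot)$.
So $P(x,\cdot)$ and $P(y,\cdot)$ both dominate the measure with density $\alpha(x,\cdot)\min\{\kappa_\sigma(\cdot-x),\kappa_\sigma(\cdot-y)\}$.
The two proposals are at total variation distance at most $\|x-y\|/(2\sigma)\le1/12$, so this measure has mass at least $1/12$.
Consequently, for every Borel set $A$,
\begin{equation}\label{eq:coupling}
P(x,A^c)+P(y,A)\ge1/12\qquad\text{whenever }\|x-y\|\le\sigma/6 .
\end{equation}

\medskip\noindent\textit{Step 3: Weighted conductance.}
For $a\in\{0,j,k\}$, define the symmetric measure
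\[
\mu_a(\dd x,\dd y)=\min\{W(x)^a\nu(x),\,W(y)^a\nu(y)\}\,\kappa_\sigma(x-y)\,\dd x\,\dd y .
\]
Let $\nu(A)\le1/2$, and set
\[
A_1=\{x\in A\colon P(x,A^c)<1/24\},\quad A_2=\{x\in A^c\colon P(x,A)<1/24\},\quad A_3=(A_1\cup A_2)^c .
\]
By \eqref{eq:coupling}, $\dist(A_1,A_2)\ge\sigma/6$. By reversibility,
\[
\mu_j(A\times A^c)=\frac12\int_AP(x,A^c)W^j\,\dd\nu+\frac12\int_{A^c}P(x,A)W^j\,\dd\nu\ge\frac1{48}\int_{A_3}W^j\,\dd\nu .
\]
If $\nu(A_3)\ge\nu(A)/2$, we bound the last integral using \eqref{eq:mode}.
Otherwise $\nu(A_1)\ge\nu(A)/2$ and $\nu(A_2)\ge1/4$, and we use Theorem~\ref{th:iso}.
In both cases,
\begin{equation}\label{eq:conductance}
\mu_j(A\times A^c)\ge\Phi\,\nu(A),\qquad\text{where }\Phi=\frac{c\,\sigma}{\Lambda r}.
\end{equation}

\medskip\noindent\textit{Step 4: Cheeger's inequality.}
For each of the three values of $a$, the minimum defining $\mu_a$ is attained at the point where $W$ is larger.
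So the density of $\mu_j$ is the geometric mean of the densities of $\mu_0$ and $\mu_k$.
Let $h\ge0$ be bounded with $\nu(h>0)\le1/2$.
Apply \eqref{eq:conductance} to the sets $\{h^2>t\}$, integrate over $t>0$, and use the Cauchy--Schwarz inequality:
\begin{align*}
\Phi\,\nu(h^2)&\le\frac12\int|h(x)^2-h(y)^2|\,\dd\mu_j\\
&\le\Big\{\frac12\int[h(x)-h(y)]^2\,\dd\mu_k\Big\}^{1/2}\Big\{\frac12\int[h(x)+h(y)]^2\,\dd\mu_0\Big\}^{1/2}\\
&\le\{\nu(W^k)\,\cE_q(h)\}^{1/2}\,\{2\nu(h^2)\}^{1/2}.
\end{align*}
The last line uses $q=W^k\nu/\nu(W^k)$ and the fact that both marginals of $\mu_0$ are at most $\nu$.
By \eqref{eq:Wfacts}, $\nu(h^2)\le4B_{m',k}\Phi^{-2}\cE_q(h)$.
Now let $h_+$ and $h_-$ be the positive and negative parts of $f$ minus a $\nu$-median of $f$.
Then $\Var_\nu(f)\le\nu(h_+^2)+\nu(h_-^2)$ and $\cE_q(h_+)+\cE_q(h_-)\le\cE_q(f)$.
Since $\Lambda^2=(2\gamma')^{|k-4|}$, the proposition follows.
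\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}}\label{sec:pf-minimax}

By Proposition~\ref{prop:lower}, it suffices to prove $\Var_\Pi(f)\le C_m(\cS/\sigma^2)\,\cE_{\bar q}(f)$ for bounded $f$.
We write $\Pi$ as a mixture of convex measures with tail index $m+3$, for which $k=4$ is available.
Combining Dirichlet forms across a mixture is the soft decomposition idea of \cite{ge}; see also \cite{qin}.

\medskip\noindent\textit{Step 1: The mixture.}
Let $(X,\tau)$ be as in Lemma~\ref{lm:moments}.
Let $\xi=G'/\tau$, where $G'\sim\mathrm{Gamma}(3,1)$ is independent of $(X,\tau)$.
The conditional density of $X$ given $\xi=s$ is
\[
\nu_s(x)\propto\int_0^\infty t^{\gamma-1}e^{-tV(x)}\,t^3e^{-ts}\,\dd t\propto[V(x)+s]^{-\gamma-3}.
\]
Let $p(s)$ be the density of $\xi$ with respect to $\dd s/s$.
Given $(X,\tau)$, the density of $\xi$ with respect to $\dd s/s$ is
\[
\tfrac12(\tau s)^3e^{-\tau s}\le\min\{1,\ \tau s,\ 3/(\tau s)\}.
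\]
We have $\E[\tau]=1/s_0$, and Lemma~\ref{lm:moments}(iii) gives $\E[\tau^{-1}]\le B_{m,1}s_0\le2s_0$.
By Bayes' formula and by taking expectations in the last display,
\begin{equation}\label{eq:p}
\nu_s\le\frac{\pi}{p(s)},\qquad p(s)\le1,\qquad p(s)\le6\min\Big\{\frac s{s_0},\frac{s_0}s\Big\}.
\end{equation}

\medskip\noindent\textit{Step 2: The components carry a fixed share of the variance.}
Let $\psi(s)=\nu_s(f)$ and $\phi(t)=\E[\psi(\xi)\mid\tau=t]$.
Differentiating under the integral gives $t\phi'(t)=-\Cov(\psi(\xi),G'\mid\tau=t)$.
Hence $t^2\phi'(t)^2\le3\Var(\psi(\xi)\mid\tau=t)$.
By Lemma~\ref{lm:moments}(ii), the negative log-density of $\tau$ has second derivative at least $(m-1)/t^2\ge1/t^2$.
The Brascamp--Lieb inequality \cite{brascamp} states that $\Var(\phi)\le\E[\phi'^2/\Psi'']$ under a density $e^{-\Psi}$ with $\Psi''>0$. Therefore
\[
\Var[\phi(\tau)]\le3\,\E\Var(\psi(\xi)\mid\tau)=3\Var[\psi(\xi)]-3\Var[\phi(\tau)],
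\]
that is, $\Var[\phi(\tau)]\le\frac34\Var[\psi(\xi)]$.
Since $X$ and $\xi$ are conditionally independent given $\tau$,
\[
\Var[\psi(\xi)]=\Cov(f(X),\psi(\xi))=\Cov(f(X),\phi(\tau))\le\big\{\tfrac34\Var_\Pi(f)\Var[\psi(\xi)]\big\}^{1/2}.
\]
So $\Var[\psi(\xi)]\le\frac34\Var_\Pi(f)$, and the law of total variance gives
\begin{equation}\label{eq:share}
\Var_\Pi(f)\le4\int_0^\infty\Var_{\nu_s}(f)\,p(s)\,\frac{\dd s}s .
\end{equation}

\medskip\noindent\textit{Step 3: Combining the components.}
By \eqref{eq:p} and Lemma~\ref{lm:tail}, every $1$-Lipschitz $u$ satisfies $\nu_s(|u-\Pi(u)|\ge R\sqrt{\cS})\le C_mR^{-m}/p(s)$.
Thus $\nu_s$ is concentrated at scale $r_s=C_m\,p(s)^{-1/m}\sqrt{\cS}$, and $r_s\ge\sigma$ if we take $C_m\ge1$.
Proposition~\ref{prop:gap} with $m'=m+3$ and $k=4$ gives
\[
\Var_{\nu_s}(f)\le C_m\,\frac{\cS}{\sigma^2}\,p(s)^{-2/m}\,\cE_{q_s}(f).
\]
Insert this in \eqref{eq:share}, and use \eqref{eq:p} and $1-2/m>0$:
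\[
\Var_\Pi(f)\le C_m\frac{\cS}{\sigma^2}\int_0^\infty\min\Big\{\frac s{s_0},\frac{s_0}s\Big\}^{1-2/m}\cE_{q_s}(f)\,\frac{\dd s}s .
\]
The minimum of two integrals is at least the integral of the minimum.
So, by \eqref{eq:dirichlet} and \eqref{eq:qbar}, the last integral is at most $\frac{2m}{m-2}\cE_{\bar q}(f)$. \qed

\subsection{Proof of Theorem~\ref{th:ratio}}\label{sec:pf-ratio}

The upper bound follows from Theorem~\ref{th:temper}, Proposition~\ref{prop:lower} and $B_{m,k}\le C_m/(m-k)$.
We turn to the lower bounds.

\medskip\noindent\textit{Step 1: Reduction to a Rayleigh quotient.}
Since $V$ is convex, $\min\{\pi_\beta(x),\pi_\beta(x+\sigma z)\}\le\pi_\beta(x+t\sigma z)$ for $0\le t\le1$.
Hence, for bounded Lipschitz $f$,
\begin{equation}\label{eq:gradient}
\cE_{\pi_\beta}(f)\le\frac{\sigma^2}2\int_0^1\E\int[\nabla f(x+t\sigma Z)^\top Z]^2\pi_\beta(x+t\sigma Z)\,\dd x\,\dd t
=\frac{\sigma^2}2\int\|\nabla f\|^2\pi_\beta\,\dd x .
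\end{equation}
By Theorem~\ref{th:minimax}, $\cR^*\le C_m\Pi(\|x-x_0\|^2)/\sigma^2$ for any $x_0$.
Together with Proposition~\ref{prop:lower}, this gives
\begin{equation}\label{eq:Q}
\cC_{d,m}(k)\ge c_m\,Q,\qquad\text{where }
Q=\frac{\Var_\Pi(f)\;\Pi(V^k)}{\Pi(V^k\|\nabla f\|^2)\;\Pi(\|x-x_0\|^2)} .
\end{equation}
Here $V$ may be any smooth convex function with $V\ge1$, bounded first and second derivatives, and $\int V^{-\gamma}\,\dd x<\infty$.
Indeed, $\log V$ then has a bounded Hessian, so Assumption~\ref{ass:step} holds for small $\sigma$.

\medskip\noindent\textit{Step 2: The case $4\le k<m$.}
Take $V(x)=1+\sqrt{1+\|x\|^2}$ and $x_0=0$.
Two applications of Lemma~\ref{lm:moments}(i) give $\Pi(\|x\|^2)\le\Pi(V^2)\le C_md^2$.
Integration by parts and $x^\top\nabla V\le V-1$ give
\[
d=\gamma\,\Pi(x^\top\nabla V/V)\le\gamma-\gamma\,\Pi(1/V).
\]
So $\Pi(1/V)\le m/\gamma$, and Jensen's inequality yields $\Pi(V^k)\ge(\gamma/m)^k$.

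Let $\psi(x)=\prod_{i=1}^d\sin(\sqrt d\,x_i)$ on the cube centered at the origin whose side is one period of these factors, and let $\psi=0$ elsewhere.
On this cube, $\|x\|<4$ and $V<6$. Moreover, $\int\|\nabla\psi\|^2\,\dd x=d^2\int\psi^2\,\dd x$.
The function $f=\psi\,e^{U/2}$ is bounded, Lipschitz and odd in $x_1$, so $\Var_\Pi(f)=\int\psi^2\,\dd x$.
Since $\|\nabla U\|\le\gamma$,
\[
\Pi(V^k\|\nabla f\|^2)\le6^k\int\big\|\nabla\psi+\tfrac12\psi\nabla U\big\|^2\dd x\le C_md^2\int\psi^2\,\dd x .
\]
Therefore $Q\ge c_md^{k-4}$.

\medskip\noindent\textit{Step 3: The case $0\le k<\min\{4,m\}$.}
Write $x=(t,y)\in\bbR\times\bbR^{d-1}$, and consider the truncated cone
\[
K=\{t\ge1,\ \|y\|\le(1+t)/d\}.
\]
Let $V=t$ on $K$ and $V=\infty$ outside $K$.
We first estimate $Q$ for the distribution $\Pi$ with density proportional to $t^{-\gamma}\ind_K$, and then smooth $V$.

The marginal density of $t$ is proportional to $(1+1/t)^{d-1}t^{-m-1}$ on $[1,\infty)$.
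With the substitution $s=1-1/t$,
\[
\Pi[(t-1)^2]=\frac{\int_0^1s^2(1-s)^{m-3}(1-s/2)^{d-1}\,\dd s}{\int_0^1(1-s)^{m-1}(1-s/2)^{d-1}\,\dd s}.
\]
The denominator is at least $\int_0^1(1-s)^{\gamma-2}\,\dd s=1/(\gamma-1)$.
Splitting the numerator at $s=1/2$ bounds it by
\[
2\int_0^\infty s^2e^{-(d-1)s/2}\,\dd s+\frac{(3/4)^{d-1}}{m-2}\le C_md^{-3}.
\]
Thus $\Pi[(t-1)^2]\le C_md^{-2}$.
Since $\|y\|\le(1+t)/d$ on $K$, we get $\Pi(\|x-x_0\|^2)\le C_md^{-2}$ for $x_0=(1,0)$.
Clearly $\Pi(V^k)\ge1$.

Fix a nonzero smooth function $\chi$ supported in $[1,2]$.
For $R\ge d$, let $f(x)=\chi(t/R)$ and $p_R=\Pi(R\le t\le2R)$.
On $[R,2R]$, the density of $t$ varies by a factor of at most $2^{m+1}e$. Hence
\[
\Var_\Pi(f)\ge\inf_{a\in\bbR}\int_{\{R\le t\le2R\}}(f-a)^2\,\dd\Pi\ge c_m\,p_R,
\qquad
\Pi(V^k\|\nabla f\|^2)\le CR^{k-2}p_R .
\]
It follows that
\begin{equation}\label{eq:Qcone}
Q\ge c_m\,d^2R^{2-k}\qquad\text{for every }R\ge d .
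\end{equation}

To smooth the example, let $V_n$ be the convolution of the convex function $\max\{t,1\}+n\,\dist(x,K)$ with an even smooth probability density supported in the ball of radius $n^{-2}$.
Each $V_n$ is smooth and convex, with bounded first and second derivatives, and $V_n\to V$ pointwise.
By Jensen's inequality,
\[
V_n(x)\ge\max\{t,1\}+\dist(x,K)\ge\max\{1,\,c\|x\|\}.
\]
So \eqref{eq:Q} applies to each $V_n$.
Since $m>2$ and $k<m$, dominated convergence shows that all four factors of $Q$ for $V_n$ converge to those for $V$.
By \eqref{eq:Qcone}, $\cC_{d,m}(k)\ge c_md^2R^{2-k}$ for every $R\ge d$.
For $k\ge2$, the choice $R=d$ gives $c_md^{4-k}$.
For $k<2$, letting $R\to\infty$ gives $\cC_{d,m}(k)=\infty$. \qed

\end{document}
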